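# JOHN'S ELLIPSOID THEOREM WITH FEW CONTACT POINTS AND SEVERAL CENTERS

Claude

*Autonomous unpublished manuscript*

This paper strengthens the theorem on the ellipsoid of least volume that John derived from his multiplier rule.¹⁾ Let $S\subset\mathbb R^m$, $m\ge2$, be compact and not contained in a hyperplane. Let $E$ be the ellipsoid of least volume containing $S$, and take its center as origin. The points of $S$ on the boundary of $E$ are called contact points. John found at most $m(m+3)/2$ contact points whose convex hull $P$ satisfies

$$P\supset\frac1m\,E,\qquad P-P\supset\frac2{\sqrt m}\,E .$$

We show that the first inclusion holds, with no loss in the ratio, for a suitable choice of at most $Cm$ contact points, where $C$ is an absolute constant. Moreover, for every $k\le m$ the convex hull $P$ of these points contains $k$ "centers" $c_1,\dots,c_k$ such that

$$P-\operatorname{conv}\{c_1,\dots,c_k\}\supset\frac{\sqrt k}{5m}\,E .$$

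Apart from constant factors, John's two inclusions are the cases $k=1$ and $k=m$. The number of points and the ratio $\sqrt k/m$ are both of the best possible order. The earlier reductions to a linear number of contact points lose part of the ratio.²⁾ For symmetric sets, where John's ratio is $1/\sqrt m$, we shall see that some loss is unavoidable.

As a consequence, for $1\le k<m$ every convex body in $\mathbb R^m$ has a projection and a section of dimension $m-k$ at Banach–Mazur distance $O(m/\sqrt k)$ from a ball. This order is best possible for $k\le m/2$. Unlike the recent refinements of John's theorem in terms of the Minkowski asymmetry,³⁾ the gain applies to all convex bodies, the simplex included.

## 1. Reduction of a system of multipliers.

In the first two sections $\Omega$ is a finite set of unit vectors in $\mathbb R^n$, $n\ge2$. We write $z(u)=\langle z,u\rangle$. We assume that there are multipliers $\lambda_u>0$ and a vector $e$ such that

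$$e(u)=1\quad(u\in\Omega),\qquad \sum_u\lambda_u\,z(u)^2=|z|^2\quad(z\in\mathbb R^n).\tag{1}$$

The second condition says that $z=\sum\lambda_u z(u)\,u$ for all $z$. Putting $z=e$, and taking the trace, we obtain

$$\sum_u\lambda_u u=e,\qquad |e|^2=\sum_u\lambda_u=n.\tag{2}$$

We write $\lambda(\Omega')$ for the sum of the $\lambda_u$ over a subset $\Omega'$, and similarly for other multipliers.

We shall use the following known sparsification theorem.⁴⁾

*There is an absolute constant $C_0$ with this property. Let finitely many positive semidefinite matrices $H_\alpha$ of a common order at most $p$ be given, together with at most $p$ linear forms in variables $s_\alpha$, and let $0<\varepsilon<1$. Then there are $s_\alpha\ge0$, at most $C_0p/\varepsilon^2$ of them different from zero, such that each form has the same value at $(s_\alpha)$ as at $(1,\dots,1)$, and*

$$(1-\varepsilon)\sum H_\alpha\preceq\sum s_\alpha H_\alpha\preceq(1+\varepsilon)\sum H_\alpha .$$

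**Theorem I.**

*Assume (1). Let $0<\varepsilon<1$, and let $\Omega_1,\dots,\Omega_J$ be disjoint non-empty subsets of $\Omega$, where $0\le J\le2n$. Denote their indicator functions by $\chi_j$. Then there are multipliers $\mu_u\ge0$, at most $14C_0n/\varepsilon^4$ of them different from zero, such that*

$$\sum_u\mu_u u=e,\tag{3a}$$

$$\mu(\Omega_j)=\lambda(\Omega_j)\quad\text{for all }j,\tag{3b}$$

$$\sum_u\mu_u\,g(u)^2\ge(1-\varepsilon)\sum_u\lambda_u\,g(u)^2\quad\text{for all }g(u)=z(u)+\sum_jt_j\chi_j(u),\tag{3c}$$

$$\sum_{u\in\Omega_j}\mu_u(1-z(u))\le(1+\varepsilon)\sum_{u\in\Omega_j}\lambda_u(1-z(u))\quad\text{for all }j\text{ and all unit vectors }z.\tag{3d}$$

Proof:

Put

$$M_j=\lambda(\Omega_j),\qquad \beta_j=\frac1{M_j}\sum_{u\in\Omega_j}\lambda_uu,\qquad v_j=1-|\beta_j|^2,\qquad L=\lceil\varepsilon^{-2}\rceil .$$

We decompose $\lambda=\sum_\alpha w_\alpha\pi_\alpha$, where $w_\alpha>0$ and each $\pi_\alpha$ is a probability distribution on at most $L$ points. A point $u$ outside all the $\Omega_j$ contributes one term, with $w_\alpha=\lambda_u$ and $\pi_\alpha=\delta_u$. The set $\Omega_j$ contributes one term for each sequence $\alpha=(u_1,\dots,u_L)\in\Omega_j^L$, with

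$$w_\alpha=M_j\prod_{i=1}^L\frac{\lambda_{u_i}}{M_j},\qquad \pi_\alpha=\frac1L\sum_{i=1}^L\delta_{u_i}.$$

Let $b_\alpha$ be the mean of $\pi_\alpha$. The weights $w_\alpha/M_j$ describe $L$ independent samples from a distribution with mean $\beta_j$ and variance $v_j$. Summing over $\alpha\in\Omega_j^L$, we therefore have

$$\sum w_\alpha=M_j,\qquad\sum w_\alpha\langle b_\alpha,\beta_j\rangle=M_j|\beta_j|^2,\qquad\sum w_\alpha|b_\alpha-\beta_j|^2=\frac{M_jv_j}L.\tag{4}$$

Let $f(u)=(u,\chi_1(u),\dots,\chi_J(u))$. Apply the sparsification theorem, with $p=7n$, to the matrices

$$H_\alpha=w_\alpha\sum_u\pi_\alpha(u)f(u)f(u)^T .$$

We require that replacing $w_\alpha$ by $s_\alpha w_\alpha$ change neither the $3J$ sums in (4) nor the vector $\sum_\alpha w_\alpha b_\alpha=e$. These are $3J+n\le7n$ linear conditions.

Put $\mu=\sum s_\alpha w_\alpha\pi_\alpha$. Its support has at most $7C_0nL/\varepsilon^2\le14C_0n/\varepsilon^4$ points, and (3a,b,c) hold.

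Let $\beta_j'$ be the mean of $\mu$ on $\Omega_j$. The preserved sums (4) and the convexity of the squared norm give

$$\langle\beta_j,\beta_j-\beta_j'\rangle=0,\qquad|\beta_j-\beta_j'|^2\le v_j/L\le\varepsilon^2v_j .$$

Hence for every unit vector $z$

$$\langle z,\beta_j-\beta'_j\rangle=\langle z-\beta_j,\beta_j-\beta_j'\rangle\le\frac\varepsilon2\left(|z-\beta_j|^2+v_j\right)=\varepsilon\,(1-\langle z,\beta_j\rangle).$$

Adding $1-\langle z,\beta_j\rangle$ to both sides and multiplying by $M_j$, we obtain (3d). This proves Theorem I.

## 2. Small systems of inequalities that bound the norm.

If $z(u)\ge0$ for all $u\in\Omega$, the triangle inequality applied to $z=\sum\lambda_uz(u)u$ gives

$$|z|\le\langle z,e\rangle.\tag{5}$$

Approximate multipliers, used in the same way, give (5) only up to a factor close to 1. The next theorem removes that factor. A first reduction confines the possible violations to at most $2n$ small regions, and a second reduction, adapted to these regions, excludes them.

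**Theorem II.**

*Assume (1). There is a subset $A\subset\Omega$ with at most $C_1n$ elements, $C_1$ an absolute constant, such that the inequalities $z(u)\ge0$ for $u\in A$ imply (5).*

Proof:

Call $z$ *exceptional* for a non-empty set $A$ if

$$|z|=\langle z,e\rangle=1,\qquad z(u)>0\quad\text{for all }u\in A.$$

It suffices to find a set $A$ of the stated size without exceptional vectors. For suppose that $z\ge0$ on $A$ and $|z|>\langle z,e\rangle$. The function $\langle z+te,e\rangle-|z+te|$ is negative at $t=0$, and it tends to $+\infty$ with $t$ because $n>\sqrt n$. It thus vanishes at some $t>0$. There $z+te$ is strictly positive on $A$, and a multiple of it is exceptional.

Fix $\varepsilon=1/400$. We shall repeatedly use the identity $1-z(u)=\frac12|u-z|^2$ for unit vectors.

Apply Theorem I with $J=0$, and let $A_1$ be the support of the resulting $\mu$. By (1), (2) and (3a), $\sum\mu_u=n$. If $z$ is exceptional for $A_1$, then $0<z(u)\le1$ on $A_1$, and (3a,c) give

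$$\sum\mu_uz(u)=1,\qquad\sum\mu_uz(u)(1-z(u))\le\varepsilon.\tag{6}$$

We claim that for two vectors $z,z'$ exceptional for $A_1$,

$$|z-z'|\le1\quad\text{implies}\quad|z-z'|\le\tfrac3{10}.\tag{7}$$

By (6), the average of

$$(1-z'(u))+z(u)(1-z(u))$$

with the weights $\mu_uz'(u)$ is at most $2\varepsilon$. Both terms are non-negative on $A_1$, so both are at most $2\varepsilon$ at some $u\in A_1$. The first term gives $|u-z'|\le2\sqrt\varepsilon$. If $|z-z'|\le1$, it follows that

$$z(u)\ge\langle z,z'\rangle-2\sqrt\varepsilon\ge\tfrac12-\tfrac1{10}>\tfrac14 .$$

The second term then gives $1-z(u)\le8\varepsilon$, that is, $|u-z|\le4\sqrt\varepsilon$. Thus $|z-z'|\le6\sqrt\varepsilon=3/10$, which proves (7).

Now let $a_1,\dots,a_J$ be exceptional for $A_1$, with mutual distances greater than 1. The sets

$$\Omega_j=\{u\in\Omega:\ |u-a_j|\le\tfrac12\}$$

are disjoint. Outside $\Omega_j$ we have $1-a_j(u)>1/8$. Hence by (6)

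$$\mu(\Omega_j)\ge\sum_{u\in\Omega_j}\mu_ua_j(u)\ge1-8\varepsilon>\tfrac12 .$$

So the $\Omega_j$ are non-empty and $J\le2n$. We may therefore take the family $a_1,\dots,a_J$ to be maximal. By (7), every vector exceptional for $A_1$ then lies within $3/10$ of some $a_j$.

Apply Theorem I a second time, to the original multipliers $\lambda$ and these sets $\Omega_j$. Call the new multipliers $\mu'$ and their support $A_2$. The set $A=A_1\cup A_2$ has at most $28C_0n/\varepsilon^4$ elements.

Suppose that $z$ is exceptional for $A$. Choose $j$ with $|z-a_j|\le3/10$, and put

$$g(u)=z(u)-\chi_j(u),\qquad T=\sum_u\mu'_u|g(u)|.$$

On $\Omega_j$ we have $|u-z|\le4/5$, so that $|g|=1-z(u)\le8/25$. On $A_2\setminus\Omega_j$ we have $|u-z|>1/5$, so that $0<g<49/50$. Therefore

$$\sum\mu'_ug(u)^2\le\tfrac{49}{50}\,T.\tag{8}$$

To estimate the same sum from below, put

$$M=\lambda(\Omega_j)=\mu'(\Omega_j),\qquad X=\sum_{u\in\Omega_j}\lambda_u(1-z(u)),\qquad X'=\sum_{u\in\Omega_j}\mu'_u(1-z(u)).$$

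Since $\sum\lambda_uz(u)^2=1$ and $\sum\mu'_uz(u)=1$, we have

$$\sum\lambda_ug(u)^2=1-2(M-X)+M=1-M+2X,$$

$$T=\bigl(1-(M-X')\bigr)+X'=1-M+2X'.$$

By (3d), $X\ge(1-\varepsilon)X'$. Also $X'\le T$. Hence $\sum\lambda_ug(u)^2\ge(1-2\varepsilon)T$, and (3c) gives

$$\sum\mu'_ug(u)^2\ge(1-3\varepsilon)\,T.\tag{9}$$

As $3\varepsilon<1/50$, the inequalities (8) and (9) force $T=0$. Then $g$ vanishes on $A_2$, which is possible only if $A_2=\{z\}$. In that case (3a) gives $e=nz$, contrary to $|e|^2=n$. This proves Theorem II.

The next theorem replaces the single linear form on the right of (5) by several forms.

**Theorem III.**

*Assume (1). There are $u_1,\dots,u_{4n}\in\Omega$, not necessarily distinct, with the following property. For every partition of $\{1,\dots,4n\}$ into classes $I_1,\dots,I_k$, the $4n$ inequalities $z(u_i)\ge0$ imply*

$$|z|^2\le\sum_{j=1}^k\Bigl(\sum_{i\in I_j}z(u_i)\Bigr)^2.\tag{10}$$

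Proof:

A sum of squares of non-negative numbers is at most the square of their sum. It is therefore enough to arrange that

$$\sum_{i=1}^{4n}u_iu_i^T\succeq I.\tag{11}$$

We do this by the lower barrier argument of Batson, Spielman and Srivastava.⁵⁾ Call a symmetric matrix $H$ and a number $l$ *admissible* if $H\succ lI$ and $\operatorname{tr}(H-lI)^{-1}\le n$. The pair $(0,-1)$ is admissible. Put $\delta=1/(2n)$. We show that if $(H,l)$ is admissible, then so is $(H+uu^T,l+\delta)$ for some $u\in\Omega$. After $4n$ steps we reach $l=1$, which gives (11).

The eigenvalues $h_i$ of $H$ satisfy $h_i-l\ge1/n>\delta$. Hence $R=(H-(l+\delta)I)^{-1}$ is positive definite. Put

$$p_i=\frac1{h_i-l},\qquad q_i=\frac1{h_i-l-\delta},\qquad D=\sum(q_i-p_i)=\delta\sum p_iq_i .$$

Cauchy's inequality and $\sum p_i\le n$ give $D^2\le\delta^2n\sum p_iq_i^2\le\delta\sum p_iq_i^2$. Therefore

$$\operatorname{tr}R^2=\sum p_iq_i+\delta\sum p_iq_i^2\ge2nD+D^2\ge D\,(n+\operatorname{tr}R).$$

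By (1) and (2) this means that

$$\sum_u\lambda_u\bigl[u^TR^2u-D(1+u^TRu)\bigr]\ge0 .$$

Choose $u$ for which the bracket is non-negative. The formula for the inverse of a rank one perturbation gives

$$\operatorname{tr}\bigl(H+uu^T-(l+\delta)I\bigr)^{-1}=\operatorname{tr}R-\frac{u^TR^2u}{1+u^TRu}\le\operatorname{tr}R-D=\sum p_i\le n .$$

The new pair is thus admissible. This proves Theorem III.

## 3. Application to the convex hull of the contact points.

Let $S$ and $E$ be as at the beginning. After a linear transformation $E$ is the unit ball. By John's multiplier relations¹⁾ there are finitely many distinct contact points $y^r$ and weights $p_r>0$ with

$$\sum p_r=1,\qquad\sum p_ry^r=0,\qquad\sum p_r\,y^r(y^r)^T=\frac1mI.\tag{12}$$

Conversely, these relations imply that the unit ball has least volume. Put $n=m+1$ and, in the usual way,

$$u^r=\frac1{\sqrt n}\bigl(1,\sqrt m\,y^r\bigr),\qquad\lambda_r=np_r,\qquad e=(\sqrt n,0).$$

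The $u^r$ are unit vectors in $\mathbb R^n$ and satisfy (1). Let $P$ be the convex hull of the contact points selected by Theorems II and III together. There are at most $(C_1+4)n$ of them.

Let $\theta\in\mathbb R^m$ be a unit vector, and put

$$h=\max_{y\in P}\langle\theta,y\rangle,\qquad z=\sqrt n\,\bigl(h,-\theta/\sqrt m\bigr).$$

Then

$$z(u^r)=h-\langle\theta,y^r\rangle,\qquad|z|^2=n\Bigl(h^2+\frac1m\Bigr),\qquad\langle z,e\rangle=nh .$$

In particular $z$ is non-negative at all selected points. Theorem II gives $h>0$ and $h^2+1/m\le nh^2$, that is,

$$h\ge\frac1m.\tag{13}$$

Next let $1\le k\le m$. Divide the $4n$ indices of Theorem III into $k$ classes whose sizes $N_j$ differ by at most one. Then $\sum N_j^2\le16n^2/k+k/4$. Let $c_j$ be the arithmetic mean of the contact points in the $j$-th class, and let $Q$ be the convex hull of the $c_j$. These points do not depend on $\theta$.

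The support function of $P-Q$ in the direction $\theta$ is

$$\gamma=\max_j\bigl(h-\langle\theta,c_j\rangle\bigr).$$

The $j$-th inner sum in (10) equals $N_j(h-\langle\theta,c_j\rangle)$, which lies between $0$ and $N_j\gamma$. Consequently

$$\frac nm\le\Bigl(\frac{16n^2}k+\frac k4\Bigr)\gamma^2.\tag{14}$$

Since $k\le n\le3m/2$, we obtain

$$\gamma^2\ge\frac{4k}{65\,mn}>\frac k{25m^2}.$$

This estimate and (13) hold in every direction. Undoing the linear transformation, we arrive at the main result.

**Theorem IV.**

*There is an absolute constant $C$ with the following property. Let $S\subset\mathbb R^m$, $m\ge2$, be compact and not contained in a hyperplane. Let the ellipsoid $E$ of least volume containing $S$ have its center at the origin. Then there are at most $Cm$ contact points whose convex hull $P$ satisfies*

$$P\supset\frac1m\,E\tag{15a}$$

*and contains, for each $k=1,\dots,m$, points $c_1,\dots,c_k$ with*

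$$P-\operatorname{conv}\{c_1,\dots,c_k\}\supset\frac{\sqrt k}{5m}\,E.\tag{15b}$$

The number of points is of the right order, since none of the $2m$ vertices of a regular cross-polytope can be omitted in (15a).

The ratio in (15b) is also of the right order for every $k$. Let $\Delta$ be a regular simplex inscribed in the unit ball. Its $n$ vertices satisfy (12) with equal weights. Let $Q$ be the convex hull of any $k$ points of $\Delta$, and let $\Delta-Q$ contain a ball of radius $\rho$.

Project orthogonally onto a subspace of dimension $d=n-k$ in such a way that $Q$ becomes a point. The image of $\Delta$ contains a ball of radius $\rho$, with center $a$, say. It has a facet whose outer unit normal $\theta$ satisfies $\langle a,\theta\rangle\ge0$, and the support value $h$ of that facet is at least $\rho$.

At least $d$ vertices of $\Delta$ are projected into this facet. Hence at most $k$ of the $n$ numbers $h-\langle\theta,y^r\rangle$ are different from zero. Their sum is $nh$, and the sum of their squares is $n(h^2+1/m)$. Cauchy's inequality gives $n^2h^2\le kn(h^2+1/m)$, so that

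$$\rho\le\sqrt{\frac k{m(m+1-k)}}.\tag{16}$$

For $k\le m/2$ this is at most $\sqrt{2k}/m$.

For $k\ge m/2$ we use $\Delta-Q\subset\Delta-\Delta$, which shows that $\rho$ is at most the width of $\Delta$ in any direction. Take two parallel hyperplanes containing $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$ of the vertices. By (12) their distance is

$$\frac n{\sqrt{n_1n_2m}}\le\frac3{\sqrt{2m}}\le\frac{3\sqrt k}m .$$

Thus *for no $k\le m$ can the ratio in (15b) be replaced by a number greater than $3\sqrt k/m$.*

If $S=-S$, John's ratio is $1/\sqrt m$, and one might expect (15a) to have a counterpart with this ratio. The following example shows that it has none.

Let $m\ge3$ and $N=m(m-1)/2$. Let $V$ be the $m$-dimensional space of functions of the form $x(\{i,j\})=t_i+t_j$ on the two-element subsets $\sigma$ of $\{1,\dots,m\}$, with the norm

$$|x|^2=\frac mN\sum_\sigma x(\sigma)^2 .$$

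Define $y^\sigma\in V$ by $\langle x,y^\sigma\rangle=x(\sigma)$. Then $\frac mN\sum y^\sigma(y^\sigma)^T=I$. By symmetry the $y^\sigma$ have a common length, and the trace shows that this length is 1. The set $S$ of the $2N$ distinct points $\pm y^\sigma$ therefore satisfies (12), and $E$ is the unit ball of $V$.

Given $\sigma$, put $t_i=3/2$ for $i\in\sigma$ and $t_i=-1/2$ otherwise. The resulting $x$ equals 3 at $\sigma$ and $\pm1$ everywhere else. Hence $|x|>\sqrt m$, while $\langle x,y\rangle\le1$ for every $y\in S$ other than $y^\sigma$. The convex hull of $S\setminus\{y^\sigma\}$ therefore does not contain $E/\sqrt m$. The same applies to $-y^\sigma$. We conclude:

*For each $m\ge3$ there is a symmetric set of $m(m-1)$ contact points, no proper subset of which has a convex hull containing $E/\sqrt m$.*

## 4. Application to projections and sections of a convex body.

Let $K\subset\mathbb R^m$ be a convex body, let $1\le k<m$, and put $\rho=\sqrt k/(5m)$. Apply Theorem IV to $K$, with the origin at the center of its ellipsoid $E$. Let $\pi$ be an orthogonal projection whose kernel has dimension $k$ and contains $c_1,\dots,c_k$. By (15b),

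$$\rho\,\pi E\subset\pi K\subset\pi E.\tag{17}$$

For sections, place the origin instead at an arbitrary interior point of $K$. Write the ellipsoid of least volume containing the polar body $K^\circ$ as $o+E_0$, with $E_0$ centered at the origin. Since $0\in K^\circ$, we have $o\in E_0$, and so $K^\circ\subset2E_0$.

The left side of (15b) is unchanged when $P$ and the $c_j$ are translated together. Hence there are points $c_j$ with $K^\circ-\operatorname{conv}\{c_1,\dots,c_k\}\supset\rho E_0$. Let $F$ be a subspace of dimension $m-k$ orthogonal to all the $c_j$, and let $\pi$ be the orthogonal projection onto $F$. Then

$$\rho\,\pi E_0\subset\pi K^\circ\subset2\,\pi E_0.\tag{18}$$

The polar of $\pi K^\circ$ within $F$ is $K\cap F$. From (17) and (18) we obtain the following result, where a ratio is always that of the inner ellipsoid to the outer one.

**Theorem V.**

*Let $K$ be a convex body in $\mathbb R^m$ and let $1\le k<m$. Then $K$ has a projection of dimension $m-k$ lying between two concentric homothetic ellipsoids of ratio $\sqrt k/(5m)$. Through every interior point of $K$ there passes a section of dimension $m-k$ lying between two homothetic ellipsoids, centered at that point, of ratio $\sqrt k/(10m)$.*

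The correct order for sections was known when their dimension is at most a fixed proportion of $m$. In small codimension the standard estimates for random sections lose a logarithmic factor.⁶⁾ To see that Theorem V has the correct order whatever ellipsoids are used, we need the following estimate.⁷⁾

*Let $w_1,\dots,w_N\in\mathbb R^d$ have length at most 1, where $N=d+q$ and $d,q\ge1$. If the set $G=\{x:\langle w_i,x\rangle\le1\text{ for all }i\}$ lies in a ball of radius $R$, then*

$$R\ge\frac d{2\sqrt q}.\tag{19}$$

Let $a$ be the center of that ball. Put $s_i(x)=1-\langle w_i,x\rangle$ and

$$M=\frac{2Nq}{N+q},\qquad\kappa=\frac M{M-q},\qquad\tau=\frac NM ,$$

so that $q<M<N$. Let $x^0$ be a point of $G$ at which

$$\varphi(x)=\kappa|x-a|^2-\sum_i(s_i(x)-\tau)^2$$

is greatest. Let $p$ of the numbers $s_i(x^0)$ be positive. The vectors orthogonal to the remaining $N-p$ vectors $w_i$ form a subspace $W$ of dimension at least $p-q$.

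Small displacements of $x^0$ along $W$ stay in $G$. The quadratic part of $\varphi$ is therefore non-positive on $W$. Taking its trace we find $\kappa(p-q)\le p$, that is, $p\le M$. It follows that

$$\kappa R^2-(N-M)\tau^2\ge\varphi(x^0)\ge\varphi(0)\ge-N(\tau-1)^2 .$$

Inserting the values of $\tau$, $\kappa$ and $M$, we obtain

$$R^2\ge\frac{N(N-M)(M-q)}{M^2}=\frac{d^2}{4q},$$

which is (19).

A section of dimension $d=m-k$ of an $m$-dimensional simplex is described by $d+k+1$ linear inequalities. Suppose that it lies between two homothetic ellipsoids, concentric or not. Making the inner one the unit ball and applying (19), we see that their ratio is at most

$$\frac{2\sqrt{k+1}}{m-k}.\tag{20}$$

A projection of dimension $d$ of the simplex is the convex hull of $d+k+1$ points $v_i$. If it contains the ball of radius $r$ about the origin and lies in some ball of radius 1, then $|v_i|\le2$. We may then apply (19) with $w_i=v_i/2$ and $R=2/r$. Thus for projections the ratio is at most twice (20). Consequently:

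*For $1\le k\le m/2$, the greatest ratio that can be guaranteed for a suitable section, or a suitable projection, of dimension $m-k$ of an arbitrary convex body in $\mathbb R^m$ lies between two absolute positive multiples of $\sqrt k/m$.*

The estimate (19) also shows that this gain cannot in general be multiplied with the gain from the asymmetry.³⁾ If $s$ divides $m$, the product of $m/s$ simplices of dimension $s$ has Minkowski asymmetry $s$ and has $m+m/s$ facets. For $k\le m/2$, the ratio for any of its sections of codimension $k$ is at most

$$\frac{2\sqrt{k+m/s}}{m-k}\le4\Bigl(\frac{\sqrt k}m+\frac1{\sqrt{ms}}\Bigr).$$

The best numerical constants remain undetermined. The constant $C$ obtained in Theorem IV is very large, and the ratio in (15b) exceeds $1/m$ only for $k>25$. For fixed $k$ and $m\to\infty$, (14) and (16) place the best factor of $\sqrt k/m$ in (15b) between $\frac14-o(1)$ and $1+o(1)$. It would be of interest to know whether the simplex is asymptotically extremal for every $k$, as it is for $k=1$.

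---

**Notes**

1) F. John: "Extremum problems with inequalities as subsidiary conditions," Courant Anniversary Volume (1948), pp. 187–204. See Theorem III and formulas (19), (24), (25) there. The multiplier rule itself is used here unchanged.

2) M. Rudelson: "Contact points of convex bodies," Israel J. Math., vol. 101 (1997). N. Srivastava: "On contact points of convex bodies," Lecture Notes in Math., vol. 2050 (2012). O. Friedland and P. Youssef: "Approximating matrices and convex bodies through Kadison–Singer," arXiv:1605.03861. Theorem 4.1 of the last paper is the closest predecessor of (15a). It yields $O(m/\varepsilon^2)$ contact points whose convex hull contains a translate of $(1-\varepsilon)E/m$. For most convex bodies the number of contact points is $m(m+3)/2$; see P. M. Gruber: "Minimal ellipsoids and their duals," Rend. Circ. Mat. Palermo, vol. 37 (1988), pp. 35–64.

3) The Minkowski asymmetry $s$ of $K$ is the least number such that $sK$ contains a translate of $-K$. It equals $m$ for a simplex. The ratio $1/\sqrt{ms}$, conjectured by Belloni and Freund, was established by R. Brandenberg, B. González Merino and F. Grundbacher, arXiv:2607.27041, and by Z. Xiong and R. M. Freund: "Symmetry-dependence in rounding of a convex body," arXiv:2608.30876.

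4) L. C. Lau, R. Wang and H. Zhou: "Spectral sparsification by deterministic discrepancy walk," arXiv:2408.06146, Theorem 1.2, which builds on work of Reis and Rothvoss and of Jambulapati, Reis and Tian. It is stated there for $\sum H_\alpha\preceq I$, with error $\varepsilon$ in the operator norm. The form above follows by conjugating with $(\sum H_\alpha)^{-1/2}$ on the range of the sum and padding with zeros. The use of sample means in the proof of Theorem I is Maurey's empirical method.

5) J. Batson, D. A. Spielman and N. Srivastava: "Twice-Ramanujan sparsifiers," SIAM J. Comput., vol. 41 (2012), pp. 1704–1721. The selection (11) is a standard consequence of their method. Its proof is included for the sake of the constant.

6) For dimensions $d\le cm$ the optimal distance to the ball is of order $\sqrt{d/\log(1+m/d)}$. This is due to Milman and Schechtman for symmetric bodies. For general bodies see Y. Gordon, O. Guédon and M. Meyer: "An isomorphic Dvoretzky's theorem for convex bodies," Studia Math., vol. 127 (1998), pp. 191–200, and A. E. Litvak and N. Tomczak-Jaegermann: "Random aspects of high-dimensional convex bodies," Lecture Notes in Math., vol. 1745 (2000). Sparse sets of contact points are already used for this purpose by Gordon, Guédon and Meyer, and by Friedland and Youssef, l.c. In codimension $k$, Milman's low $M^*$ estimate gives the distance $O(m\sqrt{(\log m)/k})$ when combined with F. Barthe: "An extremal property of the mean width of the simplex," Math. Ann., vol. 310 (1998).

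7) Related lower bounds for polytopes with few vertices are due to E. D. Gluskin and A. E. Litvak: "Asymmetry of convex polytopes and vertex index of symmetric convex bodies," Discrete Comput. Geom., vol. 40 (2008). No novelty is claimed for (19).
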